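# Generic divergence of the response series of a leaky integrate-and-fire neuron with two-state noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The susceptibility of a noisy neuron is the first coefficient of a power series in the signal amplitude. We ask whether this series converges for a leaky integrate-and-fire neuron with dichotomous noise and a sinusoidal signal, in the regime where only one noise state permits firing. At every frequency outside an explicit discrete set, the radius of convergence is zero for almost every switching rate $k_+$ and almost every signal phase. The subseries describing harmonic generation depends on the arithmetic of $fT$, the product of the signal frequency and the shortest spontaneous interspike interval. It converges if $fT$ is a Brjuno number. If $fT=p/q$, its coefficients have, for generic parameters, the growth order of $(n!)^{1/q}$. For integer $fT$ and almost every $k_+$, we also obtain the growth constant. It is inversely proportional to the width of the undamped peaks in the spontaneous power spectrum.

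## I. Introduction

The response of an excitable system to a weak signal is commonly described by expanding its firing rate in powers of the signal amplitude. The first order defines the susceptibility, and higher orders describe saturation and the generation of harmonics. It is tempting to assume that, for a weak enough signal, adding orders eventually reproduces the true rate.

For the leaky integrate-and-fire (LIF) neuron with Gaussian white noise, the first order [2,3] and the second order [4] are known exactly, and the latter has been applied to signal detection [5]. For noiseless integrate-and-fire models, Poggio and Torre derived a Volterra representation and discussed its convergence [6]. Linear and quadratic response have been established for broad classes of random dynamical systems [7]. We know of no work on the behavior at large order for a stochastic integrate-and-fire neuron.

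Droste and Lindner [1] calculated the power spectrum and the susceptibility of an LIF neuron with dichotomous noise. Both oscillate in frequency without damping. They traced the oscillation of the spectrum to stretches of time in which the noise does not switch and the neuron fires periodically. Such stretches can be arbitrarily long, and during them the neuron can lock to a periodic signal [8]. This raises the question whether the series that begins with their susceptibility converges at all.

Here we show that it generically does not, and we determine how fast its harmonic part grows. The rate of growth distinguishes rational from irrational frequencies, although the noise keeps every denominator of the expansion uniformly away from zero.

Several ideas are borrowed. Describing spike phases by a Markov chain follows Ref. [9]. Proving divergence by potential theory in a parameter is due to Ilyashenko and Pérez-Marco [10]. The competition between switching and contraction is known to control the regularity of invariant densities of switched flows [11]. Growth like $(n!)^{1/q}$ is familiar from normal forms of resonant holomorphic maps [12].

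We set up the expansion in Sec. II. Section III treats the harmonic susceptibilities, Sec. IV their growth at the spectral peaks, and Sec. V the full series. Section VI discusses what remains open. Technical steps are proved in the appendices.

## II. Model and response series

We use the model of Ref. [1],
$$\dot v=\mu-v+\varepsilon\cos\omega t+\eta(t),\qquad \omega=2\pi f>0 .\tag{1}$$
On reaching $v_T$ the neuron fires, and $v$ is held at $v_R<v_T$ for a time $\tau\ge0$. The noise takes the values $\pm\sigma$ and leaves the state $\pm\sigma$ at rate $k_\pm>0$. Throughout, we assume
$$\mu-\sigma+|\varepsilon|<v_T<\mu+\sigma-|\varepsilon| ,\tag{2}$$
so that spikes occur only in the plus state. The letter $C$ denotes constants that do not depend on the order of the expansion or on the harmonic.

Put $z=(v-\mu+\sigma)/2\sigma$ and $y=1-z$. Subscripts $T$ and $R$ mark their values at threshold and reset. Define
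$$L=\ln\frac{y_R}{y_T},\quad T=L+\tau,\quad P=\frac{k_-+k_+e^{-(k_++k_-)\tau}}{k_++k_-},\quad \ell=k_+L-\ln P .\tag{3}$$
For $\varepsilon=0$, an interspike interval $I$ takes its minimal value $T$ with probability $e^{-\ell}$. In the notation of Ref. [1], $T=T_d^+$ and $\ell=\hat k_+T_d^+$. The high-frequency spectrum found there consists of Lorentzians of full width $\ell/\pi T$ at the multiples of $1/T$.

As in Ref. [1], we move the signal into threshold and reset. Let
$$\varphi=\omega t-\arctan\omega,\qquad u(\varphi)=a\cos\varphi,\qquad a=\frac{\varepsilon}{2\sigma\sqrt{1+\omega^2}} .$$
Then $Z=z-u$ obeys $\dot Z=1-Z$ in the plus state and $\dot Z=-Z$ in the minus state. If the noise stays in the plus state, a spike at phase $\varphi$ is followed by one at phase $\Phi(\varphi)$, where
$$\Theta(\Phi(\varphi))=\varphi+\omega\tau+\omega\ln[y_R+u(\varphi+\omega\tau)],\qquad \Theta(\varphi):=\varphi+\omega\ln[y_T+u(\varphi)] .\tag{4}$$
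By Eq. (2), $\Theta$ and $\Phi$ define analytic diffeomorphisms of the circle. Neither depends on $k_\pm$.

With switching, the spike phases form a Markov chain with transition operator $K$. Appendix A shows that every transition law is bounded below by $c_0>0$ times the uniform law. The chain therefore has a unique stationary law $\nu$. The periodic firing rate $r$, regarded as a measure, is given by $r\,d\varphi/2\pi=\nu(d\varphi)/\bar I$, where $\bar I$ is the stationary mean interval. We write $\langle\cdot\rangle$ for the average over one period.

To calculate $r$, we use the hypergeometric functions of Ref. [1],
$$\begin{aligned}F_+(z,\lambda)&={}_2F_1(\lambda,k_++k_-+\lambda;k_-+\lambda;z),\\ F_-(z,\lambda)&=\frac{k_-}{k_-+\lambda}\,{}_2F_1(\lambda,k_++k_-+\lambda;1+k_-+\lambda;z),\end{aligned}$$
and set $F_R=PF_++(1-P)F_-$. Comparing Taylor coefficients shows that
$$(1-z)F_+'+k_+(F_--F_+)=\lambda F_+,\qquad -zF_-'+k_-(F_+-F_-)=\lambda F_- .$$
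Hence $e^{-\lambda t}F_\pm(Z,\lambda)$, with the sign of the current noise state, is a martingale between reset and threshold. It is bounded for $\lambda=\lambda_m:=-im\omega$, $m\in\mathbb Z$. For $\phi_m=e^{im\varphi}F_+(z_T-u,\lambda_m)$, optional stopping gives $\phi_m-K\phi_m=e^{im\varphi}A_m$, with
$$A_m=F_+\big(z_T-u(\varphi),\lambda_m\big)-e^{-\lambda_m\tau}F_R\big(z_R-u(\varphi+\omega\tau),\lambda_m\big).\tag{5}$$
Let $W$ be the $\lambda$-derivative of this expression at $\lambda=0$. Stopping the corresponding derivative of the martingale gives $\bar I=\int W\,d\nu$. Stationarity thus implies
$$\langle r\,e^{im\varphi}A_m\rangle=0\quad(m\ne0),\qquad \langle rW\rangle=1 .\tag{6}$$

At $a=0$, $W$ is the inverse of the spontaneous rate $r_0$, and $A_m$ reduces to
$$D_m=F_+(z_T,\lambda_m)\,\big(1-\mathbb E\,e^{im\omega I}\big).$$
Starting the martingale at $z=0$, where $F_+=1$, shows that $|F_+(z_T,\lambda_m)|\ge1$. The lower bound on the transition law gives $|\mathbb E\,e^{im\omega I}|\le1-c_0$. Therefore
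$$|D_m|\ge c_0\qquad(m\neq0).\tag{7}$$

Expanding Eq. (6) in $a$ expresses each Fourier coefficient of $r$ through terms of order $a^j$, $j\geq 1$, that involve harmonics at distance at most $j$. Iteration yields a unique formal solution,
$$r\sim\sum_{n\ge0}\varepsilon^n r_n(t).\tag{8}$$
It is a power series in $\zeta=\frac a2e^{-i\varphi}$ and $\bar\zeta=\frac a2e^{i\varphi}$, so $r_n$ is a trigonometric polynomial of degree at most $n$. The true Fourier coefficients are bounded by $1/\min I$. The same iteration therefore proves that Eq. (8) is an asymptotic expansion of each of them. This is the response series.

We say that a statement holds for **typical** $k_+$ if, with all other parameters fixed, it holds for all $k_+>0$ outside a countable union of compact sets of zero logarithmic capacity. Such a union has Lebesgue measure zero and even Hausdorff dimension zero.

Our tool for such statements is the two-constants theorem [13]. Let $U\subset\mathbb C$ be a disc or rectangle, and let $E\subset U$ be a compact real set of positive capacity. If $g$ is holomorphic in $U$, with $|g|\le M_U$ on $U$ and $|g|\le M_E$ on $E$, then
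$$|g(k)|\le M_E^{\,h}M_U^{\,1-h},\qquad k\in U\setminus E .\tag{9}$$
Here $h>0$ is the probability that planar Brownian motion started at $k$ hits $E$ before leaving $U$. It tends to one as $U$ exhausts the plane.

## III. Harmonic susceptibilities

The $n$th harmonic of the rate first appears at order $n$, as $\chi_n(f)(\varepsilon/2)^ne^{-in\omega t}+\text{c.c.}$ The series $\sum_n\chi_n\varepsilon^ne^{-in\omega t}$ is thus the formal response to the complex signal $\varepsilon e^{-i\omega t}$. How fast do its coefficients grow?

To isolate them, we set $\bar\zeta=0$, that is, $u=\zeta$. Writing $A_m=\sum_jA_{m,j}\zeta^j$, Eq. (6) becomes
$$\chi_n=\frac{r_0R_n}{[2\sigma(1-i\omega)]^n},\qquad D_nR_n=-\sum_{j=1}^nA_{n,j}R_{n-j},\qquad R_0=1 .\tag{10}$$
For $n=1$, this is the susceptibility of Ref. [1].

The map $\Phi$ now becomes a holomorphic map $x\mapsto x'$ near the origin of the variable $x=\zeta/y_T$:
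$$x'(1+x')^{-i\omega}=\alpha x(1+\kappa x)^{-i\omega},\qquad \alpha=e^{-i\omega T},\quad\kappa=e^{-L-i\omega\tau}.\tag{11}$$
If $fT=p/q$ in lowest terms, a polynomial change of coordinate $\xi=\zeta+O(\zeta^2)$ removes the nonresonant terms and gives
$$\Phi(\xi)=\alpha\xi\Big[1+\frac{B}{q\,y_T^q}\,\xi^q+O(\xi^{q+1})\Big].\tag{12}$$
Equivalently, $\Phi^q(x)=x(1+Bx^q+\dots)$. If $fT$ is irrational, the nonlinear terms can be removed to any finite order. They can be removed entirely by a holomorphic change of coordinate if $fT$ is a Brjuno number [14]. This means that its continued-fraction denominators satisfy $\sum_j q_j^{-1}\ln q_{j+1}<\infty$, which holds for almost every real number.

In Appendix B we prove the following for all $k_\pm>0$. If $\Phi$ is conjugate to a rigid phase shift up to terms of order $a^Q$, then the coefficients of order $n$ are bounded by $C^n(n!)^{1/Q}$. This supplies our upper bounds.

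For a lower bound, consider the numerator $N_n=R_n\prod_{m=1}^nD_m$. Solving Eq. (10) by Cramer's rule, or by iteration, gives
$$N_n=(-1)^n\det\big[A_{m,m-j}\big]_{\substack{1\le m\le n\\0\le j<n}}=\sum_{0=m_0<\dots<m_s=n}(-1)^s\prod_{l=1}^sA_{m_l,\,m_l-m_{l-1}}\prod_{m\notin\{m_l\}}D_m .\tag{13}$$
Here $A_{m,j}=0$ for $j<0$, and the last product runs over $1\le m\le n$. By Appendix A, all entries are entire functions of $k_+$. On every bounded set of complex $k_+$ they satisfy
$$|D_m|\le C,\qquad |A_{m,j}|\le(Cm/j)^j\quad(1\le j\le m).\tag{14}$$
Consequently, $N_n$ is entire, and $|N_n|\le C^nn^n$ on every disc.

At $k_+=0$, the determinant can be evaluated. There $P=1$ and $F_+=(1-z)^{-\lambda}$, so that
$$\zeta^{-m}A_m=g_m-g_m\circ\Phi,\qquad g_m=\zeta^{-m}(y_T+\zeta)^{im\omega}.$$
Let $fT=p/q$ and $n=lq$, and let $\mathcal O=\mathbb C[[\zeta]]$. Since $\alpha^n=1$, the operation $g\mapsto g-g\circ\Phi$ induces a linear map
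$$\zeta^{-n}\mathcal O/\mathcal O\longrightarrow\zeta^{1-n}\mathcal O/\zeta\mathcal O .$$
The matrix in Eq. (13) represents this map in the bases $g_m$ and $\zeta^{-j}$. Passing to the bases $\xi^{-m}$ and $\xi^{-j}$ is a triangular change with diagonal entries of modulus one. To compute $|N_n|$, we may therefore replace $A_m$ by
$$1-\big(\xi/\Phi(\xi)\big)^m=1-\alpha^{-m}+\alpha^{-m}\frac{mB}{q\,y_T^q}\,\xi^q+\dots$$
The constant term vanishes when $q$ divides $m$. A nonzero term of the sum in Eq. (13) must thus include every multiple of $q$ among the $m_l$. Its steps must also have length at least $q$, so at most one term survives. With $\prod_{j=1}^{q-1}|1-\alpha^j|=q$, we obtain
$$|N_{lq}|_{k_+=0}=l!\,\big(q|B|/y_T^q\big)^l .\tag{15}$$

Now let $B\ne0$. Suppose that $|R_n|\le M^nn^{\gamma'n}$ for all $n\geq1$, with $\gamma'<1/q$, on a compact set $E\subset(0,\infty)$ of positive capacity. By Eq. (14), $N_n$ obeys a bound of the same form on $E$. Equation (9), applied in a large disc, gives
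$$|N_n|_{k_+=0}\le C^nn^{(h\gamma'+1-h)n}.$$
For $h$ close to one, this contradicts Eq. (15). The values of $k_+$ with growth order below $1/q$ are covered by countably many sets of this kind: take $M$ integer, $\gamma'$ rational and $k_+\in[1/M,M]$. They are therefore atypical.

It remains to check that $B\neq0$. Expanding Eq. (11) gives
$$B=i\omega(1-\kappa)\quad(q=1),\qquad B=i\omega(i\omega-1)(1-\kappa^2)\quad(q=2),$$
and neither vanishes. In general, at fixed $\alpha$, $B$ is a polynomial in $\omega$ and $\kappa$. Summing the logarithm of Eq. (11) over $q$ iterations yields
$$B=(-1)^{q-1}i\omega(1-\kappa^q)+O(\omega^2).$$
With $\omega=2\pi p/[q(L+\tau)]$, this is an analytic function of $L>0$ that is nonzero for large $L$. Its zeros are thus isolated. We have arrived at our first main result.

**Result 1.** *Assume Eq. (2), and let*
$$\gamma(f)=\limsup_{n\to\infty}\frac{\ln\max(1,|\chi_n(f)|)}{n\ln n}.$$

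*(a) For all $k_\pm>0$: if $fT=p/q$ in lowest terms, then $|\chi_n|\le C^n(n!)^{1/q}$. If $fT$ is irrational, then $\gamma(f)=0$. If $fT$ is a Brjuno number, then $\sum_n\chi_n\varepsilon^n$ has a positive radius of convergence.*

*(b) If $fT=p/q$ and $B\ne0$, then $\gamma(f)=1/q$ for typical $k_+$. The condition $B\neq0$ always holds for $q\le2$. It holds for all $p/q$ if $L$ avoids a countable set that depends only on $\tau$.*

For such $L$, we can take the union of the exceptional sets over all rationals. For typical $k_+$, the growth order is then Thomae's function of $fT$:
$$\gamma(f)=\begin{cases}1/q,& fT=p/q,\\ 0,& fT\ \text{irrational.}\end{cases}\tag{16}$$
Each $\chi_n$ is continuous in $f$, so the frequencies with $\sup_n|\chi_n|^{1/n}=\infty$ form a $G_\delta$ set, which is dense by Eq. (16). For these parameters, the harmonic series converges for almost every frequency and diverges on a residual set of frequencies.

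## IV. Growth at the spectral peaks

The fastest growth occurs for integer $fT$, at the peaks of the high-frequency spectrum. Here the growth constant can be found as well.

By Appendix A, locally uniformly in complex $s$ and $k_+$,
$$y_T^{k_++\lambda_n}A_n(s/n)\longrightarrow\mathcal A(s)=e^{i\omega s/y_T}-e^{-\ell}e^{i\omega\kappa s/y_T},\tag{17}$$
where $e^{-\ell}=Pe^{-k_+L}$. The zeros of $\mathcal A$ are $s=y_T(2\pi ij-\ell)/B$, $j\in\mathbb Z$.

Fix $M>0$. We have $\ell>0$ for $k_+>0$, and $\ell$ has a simple zero at $k_+=0$. We can thus choose a thin rectangle $U\supset[0,M]$ on whose closure $\ell$ is holomorphic, has no other zero, and satisfies $|\mathrm{Im}\,\ell|<\pi$. We also let $\partial U$ avoid the countably many zeros of the $D_m$.

The zero of $\mathcal A$ nearest to the origin has modulus $|y_T\ell/B|$. Appendix C deduces from this that, for every $\delta\in(0,1)$,
$$|R_n/n!|\le C_\delta\big[(1-\delta)\,|y_T\ell/B|\big]^{-n}\qquad\text{on }\partial U .\tag{18}$$

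Equation (17) at $s=0$ reads $y_T^{k_++\lambda_m}D_m\to1-e^{-\ell}$. Every $D_m$ vanishes at $k_+=0$. By Hurwitz's theorem, for $m$ larger than some $m_0$ this zero is simple and is the only one in $U$. Moreover, the value of $|\ell/D_m|$ at $k_+=0$ tends to one. The functions
$$G_n=\frac{N_n}{n!}\prod_{m_0<m\le n}\frac{y_T\ell}{BD_m}=\frac{R_n}{n!}\Big(\frac{y_T\ell}{B}\Big)^{n-m_0}\prod_{m\le m_0}D_m\qquad(n>m_0)$$
are therefore holomorphic in $U$, and Eq. (15) gives $|G_n(0)|^{1/n}\to1$.

By Eq. (18) and the maximum principle, $|G_n|\le C_\delta(1-\delta)^{-n}$ throughout $U$. Suppose that $G_n$ decayed exponentially, uniformly on a compact subset of $(0,M]$ of positive capacity. Equation (9) with small $\delta$ would then force $G_n(0)$ to decay exponentially, which it does not. Hence $\limsup|G_n|^{1/n}=1$ for typical $k_+$. Together with Eq. (10), this gives the second result.

**Result 2.** *Assume Eq. (2), and let $fT$ be a positive integer. For typical $k_+$,*
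$$\limsup_{n\to\infty}\Big|\frac{\chi_n}{n!}\Big|^{1/n}=\frac1{\varepsilon_*},\qquad \varepsilon_*=\frac{\sqrt{1+\omega^2}}{\omega}\;\frac{(\mu+\sigma-v_T)\,\ell}{|1-e^{-L-i\omega\tau}|}.\tag{19}$$
*For every $k_+>0$, the left-hand side is at most $1/\varepsilon_*$.*

Both switching rates enter only through $\ell$, that is, through the width of the peaks in the spontaneous spectrum. The comparison sequence $n!\,(\varepsilon/2\varepsilon_*)^n$ for the harmonic amplitudes starts to grow at $n\approx2\varepsilon_*/\varepsilon$, and so does this earlier for narrower peaks. For the parameters of Fig. 3 of Ref. [1], the formula gives $\varepsilon_*\approx0.6$ at the second peak.

## V. The full response series

Does the convergence found at Brjuno frequencies extend to the full series, Eq. (8)? A real signal differs from a complex one in that it shifts the rotation number of $\Phi$ at second order in $\varepsilon$. For $2fT\notin\mathbb Z$, this shift is a nonzero multiple of
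$$\Gamma(\omega)=\sinh L\,\sin\frac{\omega T}2-\omega\Big[\cosh L\,\cos\frac{\omega T}2-\cos\frac{\omega(L-\tau)}2\Big].\tag{20}$$
The function $\Gamma$ is entire and nonzero at positive integer $fT$, so its zeros are discrete. For $\tau=0$, they solve $\tan(\omega T/2)=\omega\tanh(T/2)$.

Write $\|r_n\|=\max_t|r_n(t)|$. We show that, if $\Gamma\ne0$, a geometric bound
$$\|r_n\|\le C^{n+1}\tag{21}$$
fails for typical $k_+$. For $2fT\in\mathbb Z$, this follows from Result 1, because $\|r_n\|\ge2^{-n}|\chi_n|$.

Let therefore $2fT\notin\mathbb Z$. Appendix D provides amplitudes $\varepsilon_j\downarrow0$ at which $\Phi$ has a periodic orbit with multiplier in $(0,1)$. These amplitudes do not depend on $k_\pm$. We proceed in three steps.

*Step 1: for slow switching, the rate at $\varepsilon_j$ is unbounded.* Let the orbit have period $q$, and let $J$ be a small interval around one of its points. Then $|\Phi^{qn}(J)|\le\theta^n|J|$ for some $\theta<1$. With $T_*=\max[\Phi(\varphi)-\varphi]/\omega$, a step of the chain follows $\Phi$ with probability at least $e^{-k_+T_*}$. Stationarity gives
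$$\nu\big(\Phi^{qn}(J)\big)\ge e^{-k_+T_*qn}\,\nu(J),$$
and $\nu(J)>0$. If $e^{-k_+T_*q}>\theta$, then $\nu$ has no bounded density.

*Step 2: for typical $k_+$, the rate at $\varepsilon_j$ is not analytic in time.* Let $\hat\nu_m$ be the Fourier coefficients of $\nu$, and consider the compact set
$$E=\{k_+\in[1/M,M]:\ |\hat\nu_m|\le Me^{-|m|/M}\ \text{for all }m\}.$$
Choose $k_0\in(0,1/M)$ so small that Step 1 applies. By Appendix A, the $\hat\nu_m$ are holomorphic in $k_+$ on a rectangle around $[k_0,M]$, and bounded there uniformly in $m$. If $E$ had positive capacity, Eq. (9) would make $\hat\nu_m(k_0)$ decay exponentially, contradicting Step 1. Take the union over integer $M$ and over $j$. For typical $k_+$, the $\hat\nu_m$ then decay exponentially at none of the amplitudes $\varepsilon_j$.

*Step 3: a convergent series would equal the true rate.* Assume Eq. (21). For small $\varepsilon$, the sum $\tilde r$ of Eq. (8) has positive mean and exponentially decaying Fourier coefficients. It satisfies Eq. (6), since every $A_m$ is holomorphic for $|a|<y_T$. The signed measure $\beta=(\tilde r\,d\varphi)(1-K)$ therefore annihilates every $\phi_m$, including $\phi_0=1$.

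In the coordinate $\Theta$, we can write
$$\phi_m=c_m\,e^{im\Theta}\,[1+b_m(\Theta)],\qquad |c_m|\ge1 .$$
By Appendix A, $b_m$ is $O(a)$ in the $C^1$ norm, uniformly in $m$. For small $a$, the moduli of its Fourier coefficients thus sum to at most $1/2$. The Fourier coefficients of $\beta$ in this coordinate then obey $|\hat\beta_m|\le\frac12\sup_l|\hat\beta_l|$, so $\beta=0$. Hence $\tilde r\,d\varphi$ is stationary and is a multiple of $\nu$. For typical $k_+$, this contradicts Step 2 at large $j$.

Finally, suppose that Eq. (8) has a positive radius of convergence on a set of phases of positive measure. Then $|r_n|\le C^{n+1}$ on a compact subset of positive measure. By Bernstein's lemma [13], a polynomial of degree $d$ that is bounded by one on such a subset of the unit circle is bounded by $C^d$ on the whole circle. Applied to $e^{in\varphi}r_n$, this yields Eq. (21). Adding the upper bounds of Appendix B, we obtain the third result.

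**Result 3.** *Assume Eq. (2).*

*(a) For all $k_\pm>0$, $\|r_n\|\le C^{n+1}n!$. If $fT$ is not an integer, $\|r_n\|\le C^{n+1}\sqrt{n!}$.*

*(b) If $\Gamma(\omega)\ne0$, then for typical $k_+$ and almost every $t$, the series $\sum_n\varepsilon^nr_n(t)$ diverges for every $\varepsilon\ne0$.*

By Result 1, for typical $k_+$ the exponents of $n!$ in (a) are attained at integer and half-integer $fT$, respectively. Part (b) does not require slow switching. It also covers typical rates that are so large that the oscillation of the spectrum is invisible in practice.

## VI. Concluding remarks

We have shown that the susceptibility of Ref. [1] begins a series that is asymptotic but generically divergent. The cause is the same as for the undamped spectrum, namely arbitrarily long runs of noise-free intervals. These runs are exponentially rare, which keeps the denominators away from zero [Eq. (7)]. At large order, however, they bring back the resonances of the deterministic neuron.

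Gaussian white noise behaves differently. There, Girsanov's formula and the exponential tail of the interval distribution make $K$ holomorphic in $\varepsilon$ near zero. The inversion used in Appendix A then makes the rate holomorphic as well, and the series converges. With two-state noise, such a change of measure is available for the switching rate but not for the signal.

Several questions remain open. We have not shown that the exceptional sets of $k_+$ are empty, so our lower bounds do not certify divergence at an individually prescribed rate. Result 3(b) leaves out the zeros of $\Gamma$. It concerns the time-dependent rate, and we make no claim about the series for the mean rate alone. We also do not know whether the Brjuno condition in Result 1 is necessary, or whether $\sqrt{n!}$ is the true growth order of the full series at all noninteger $fT$.

## Appendix A

*Lower bound on the transition law.* The quantity $Y=(1-Z)e^t$ is constant in the plus state and obeys $\dot Y=e^t$ in the minus state. A spike occurs when $Y=e^t(y_T+u)$. By Eq. (2), the right-hand side has a positive time derivative.

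Consider noise paths with a single minus excursion $[t_1,t_2]$, which begins shortly after the refractory period and has duration at most $S$. The excursion raises $Y$ by $e^{t_2}-e^{t_1}$. The next spike time is then an increasing function of $t_2$ with bounded derivative. For large $S$, it sweeps out a full period. These paths have a density in $(t_1,t_2)$ that is bounded below, uniformly in the initial phase. This gives the constant $c_0$. In particular, $K$ contracts measures of total mass zero by the factor $1-c_0$ in total variation.

*Dependence on $k_+$.* A sufficiently long stay in the plus state always triggers a spike. Hence $I$ has an exponential tail, uniformly in the initial phase. So does the number $\mathcal N$ of jumps from plus to minus during the interval, by comparison with a Poisson process.

Changing $k_+$ to $k$ multiplies path probabilities by $(k/k_+)^{\mathcal N}e^{-(k-k_+)I_+}$, where $I_+\le I$ is the time spent in the plus state. Thus $K$ extends holomorphically, in operator norm, to a complex neighborhood of $(0,\infty)$. With $\nu_0$ the uniform law, $\nu$ solves
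$$\nu(1-K)+\nu(1)\,\nu_0=\nu_0 ,$$
where $\nu(1)$ is the total mass. By the contraction property, the operator on the left is invertible for real $k_+>0$, and hence nearby. So $\nu$ is holomorphic in the total variation norm.

*Bounds on the hypergeometric functions.* Let $H_\pm=(1-z)^\lambda F_\pm$, and define $H_R$ likewise. Set $\iota=0$ for the plus sign and $\iota=1$ for the minus sign. The transformations of Euler and Pfaff [15] give
$$H_\pm=(1-z)^{\iota-k_+}\sum_{j\ge0}\frac{(k_-)_{j+\iota}}{(k_-+\lambda)_{j+\iota}}\,\frac{(\iota-k_+)_j}{j!}\,z^j\qquad(|z|<1),\tag{A1}$$
$$H_\pm=\sum_{j\ge0}\frac{k_-^{\iota}\,(\lambda)_j}{(k_-+\lambda)_{j+\iota}}\,\frac{(\iota-k_+)_j}{j!}\Big(\frac z{z-1}\Big)^j\qquad(\mathrm{Re}\,z<\tfrac12).\tag{A2}$$
The two domains cover $(-\infty,1)$. For imaginary $\lambda$, the $\lambda$-dependent factors have modulus at most one. The $H_\pm$ are therefore entire in $k_+$ and locally bounded in $(z,k_+)$, uniformly in $\lambda$. By dominated convergence, $H_+\to(1-z)^{-k_+}$ and $H_-\to0$ locally uniformly as $|\lambda|\to\infty$.

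Since $\phi_m=e^{im\Theta}H_+(z_T-u,\lambda_m)$ and $|H_+(z_T,\lambda_m)|\ge1$, Cauchy's estimates give the bound on $b_m$ used in Sec. V.

For $u=\zeta$, we have
$$y_T^{\lambda_m}A_m=(1+x)^{im\omega}H_+(z_T-\zeta,\lambda_m)-e^{im\omega T}(1+\kappa x)^{im\omega}H_R(z_R-e^{-i\omega\tau}\zeta,\lambda_m).$$
Because $P$ is entire in $k_+$, so is $A_m$. The formula implies Eq. (17). It also gives $|A_m|\le Ce^{Cm|\zeta|}$ on a fixed disc $|\zeta|\le\delta$. Cauchy's estimate on the circle $|\zeta|=\delta j/m$ then yields Eq. (14).

## Appendix B

We work either with power series in $\zeta$ and $\bar\zeta$, where $u=\zeta+\bar\zeta$, or with series in $\zeta$ alone, where $u=\zeta$. The proof is the same in both cases.

**Lemma.** *Suppose that a change of phase $\varphi=\vartheta+O(a)$, given by a convergent series, turns $\Phi$ into $\vartheta\mapsto\vartheta+\omega T+O(a^Q)$, with $1\le Q\le\infty$. Then the coefficients of order $n$ in the formal solution of Eq. (6) are bounded by $C^{n+1}(n!)^{1/Q}$.*

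Here $Q=\infty$ means that the remainder vanishes. For $u=\zeta$, the coordinate changes of Sec. III provide the hypothesis. For the real signal, $Q=1$ is always possible. If $fT\notin\mathbb Z$, the first-order substitution in Appendix D gives $Q=2$.

*Proof.* Regard all quantities as series in $\frac a2e^{\mp i\vartheta}$, and let primes and $\partial$ denote $d/d\vartheta$. Define
$$\|g\|=\sum_{j,l}|g_{jl}|\,\frac{\rho^{\,j+l}}{[(j+l)!]^{1/Q}},$$
and let $\|g\|_0$ be the same sum without the factorial. Both norms are submultiplicative. A convergent series without constant term has norm $o(1)$ as $\rho\to0$. We show that Eq. (6) becomes a small perturbation of a diagonal system in this limit.

Let $\psi=r\,d\varphi/d\vartheta$ and $\Phi_*\psi=(\psi\circ\Phi^{-1})(\Phi^{-1})'$. By Eqs. (4) and (5),
$$\langle re^{im\varphi}A_m\rangle=\big\langle\psi\,H_+(z_1,\lambda_m)\,e^{im\Theta}\big\rangle-\big\langle(\Phi_*\psi)\,H_R(z_2,\lambda_m)\,e^{im\Theta}\big\rangle,\tag{B1}$$
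where $z_1=z_T+O(a)$ and $z_2=z_R+O(a)$ are convergent series. For $m=0$, this expression vanishes identically.

Consider $\Phi_*$ first. Let $g$ be a monomial of order $n$ and harmonic $m$, so $|m|\le n$, and let $d=O(a^Q)$ be convergent. The substitution $\vartheta\to\vartheta+d$ multiplies $g$ by $e^{-imd}$. Each term of $d^{\,l}$ has some order $N\ge Ql$, and $[(n+N)!/n!]^{1/Q}\ge|m|^l$. Hence $\|g\,(md)^l\|\le\|g\|\,\|d\|_0^l$, and
$$\|g(\vartheta+d)-g(\vartheta)\|\le(e^{\|d\|_0}-1)\,\|g\| .$$
For $Q=\infty$, this is trivial because $d=0$. Thus $\Phi_*$ differs from the shift $\vartheta\to\vartheta-\omega T$ by $o(1)$ in operator norm.

Next, we turn $\lambda_m$ into an operator. For $\Lambda g=\omega(g/\Theta')'$, integration by parts gives
$$\langle(\Lambda g)\,e^{im\Theta}\rangle=\lambda_m\langle g\,e^{im\Theta}\rangle .\tag{B2}$$
Let $b=1/\Theta'-1$, regarded as a multiplication operator, and let $\delta=\|b\|=o(1)$. For $c>0$,
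$$(c+\Lambda)^{-1}=\big[1+(c+\omega\partial)^{-1}\omega\partial\,b\big]^{-1}(c+\omega\partial)^{-1}.$$
The diagonal operator $(c+\omega\partial)^{-1}\omega\partial$ has norm at most one. Therefore $\|(c+\Lambda)^{-1}\|\le1/[c(1-\delta)]$, and $(c+\Lambda)^{-1}$ differs from $(c+\omega\partial)^{-1}$ by at most $\delta/[c(1-\delta)]$.

Each of Eqs. (A1) and (A2) has the form $\sum_jM_j(\lambda)h_j(z)$, with, respectively,
$$M_j=\prod_{0\le l<j+\iota}\frac{k_-+l}{k_-+l+\lambda},\qquad M_j=\Big(\frac{k_-}{k_-+j+\lambda}\Big)^{\iota}\prod_{0\le l<j}\Big(1-\frac{k_-}{k_-+l+\lambda}\Big).$$
For $\delta\le1/2$, the norms of $M_j(\Lambda)$ are at most $(1-\delta)^{-j-1}$ and $C(1+j)^{2k_-}$. We use Eq. (A1) at $z_T$ and at positive $z_R$, and Eq. (A2) otherwise. The norms of $h_j(z_1)$ and $h_j(z_2)$ then decay geometrically, uniformly for small $\rho$.

The operators $g\mapsto\sum_jM_j(\Lambda)[h_j\,g]$ are thus bounded for small $\rho$. By dominated convergence, they differ by $o(1)$ from the diagonal operators $H_+(z_T,\omega\partial)$ and $H_\pm(z_R,\omega\partial)$.

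By Eq. (B2), the expression (B1) equals $\langle(\mathcal M\psi)e^{im\Theta}\rangle$ for a bounded operator $\mathcal M$ that does not depend on $m$. The case $m=0$ shows that $\mathcal M$ takes values in the series of zero mean. Up to $o(1)$, $\mathcal M$ multiplies the harmonic $e^{-im\vartheta}$ by $y_T^{\lambda_m}D_m$. By Eq. (7), it is invertible on the series of zero mean for small $\rho$. Hence $\psi=1-\mathcal M^{-1}(\mathcal M1)$ has finite norm and solves the equations with $m\ne0$.

We normalize by dividing by $\langle\psi W\rangle=1/r_0+O(a)$, which is invertible after decreasing $\rho$. Returning to $\varphi$ multiplies the norm of a monomial of order $n$ by at most $C^{n+1}$, which a further decrease of $\rho$ absorbs. The resulting series is the unique formal solution, and its norm is finite. ∎

## Appendix C

We prove Eq. (18) by an argument of Poincaré–Perron type. All bounds are uniform in $k_+\in\partial U$.

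For $c_n=R_n/n!$, Eq. (10) reads
$$\sum_{j=0}^nb_{n,j}c_{n-j}=0\quad(n\ge1),\qquad b_{n,j}=y_T^{k_++\lambda_n}A_{n,j}\frac{(n-j)!}{n!}.$$
By Eq. (17), $b_{n,j}$ tends to the $j$th Taylor coefficient $b_j$ of $\mathcal A$. Equation (14) and the inequality $n!/(n-j)!\ge(n/e)^j$ give $|b_{n,j}|\le(C/j)^j$ for $j\ge1$. With $s=(1-\delta)|y_T\ell/B|$, it follows that
$$\sum_{j\le n}|b_{n,j}-b_j|\,s^j\to0 .$$

Put $X_n=\max_{j\le n}|c_j|s^j$ and $d_n=\sum_{j\le n}b_jc_{n-j}$. Subtracting the recursion shows that $|d_n|s^n\le o(1)X_n$.

The sequence $c_n$ is the convolution of $d_n$ with the Taylor coefficients of $1/\mathcal A$. These coefficients are absolutely summable with the weights $s^j$, because $\mathcal A$ has no zero of modulus less than $s/(1-\delta)$. Hence
$$X_n\le C\max_{j\le n}|d_j|s^j\le\max(C_\delta,\;X_n/2),$$
where $C_\delta$ accounts for finitely many initial terms. Thus $X_n\le C_\delta$, which is Eq. (18).

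## Appendix D

Here we construct the amplitudes $\varepsilon_j$, assuming $2fT\notin\mathbb Z$ and $\Gamma\ne0$.

*Shift of the rotation number.* With $w=a/y_T$ and $\varphi'=\Phi(\varphi)$, Eq. (4) reads
$$\varphi'+\omega\ln(1+w\cos\varphi')=\varphi+\omega T+\omega\ln\big[1+we^{-L}\cos(\varphi+\omega\tau)\big].$$
We substitute $\varphi=\vartheta+w\,\mathrm{Re}(c_1e^{i\vartheta})+w^2c_2(\vartheta)$ and require the conjugated map to be
$$\Psi_w(\vartheta)=\vartheta+\omega T+\Omega w^2+O(w^3).$$
The first order gives $c_1=\omega(\bar\kappa-e^{i\omega T})/(e^{i\omega T}-1)$. At second order, the harmonics $\pm2$ determine $c_2$, because $e^{2i\omega T}\ne1$. The average gives
$$\Omega=\frac\omega4(1-e^{-2L})-\frac\omega2\,\mathrm{Im}[c_1(1-\kappa)]=\frac{\omega e^{-L}\,\Gamma(\omega)}{2\sin(\omega T/2)}\ne0 .$$

For small $w>0$, $\partial_w\Psi_w$ has the sign of $\Omega$, and so has the $w$-derivative of every iterate. The mean phase advance per iteration is continuous in $w$ and equals $\omega T+\Omega w^2+O(w^3)$. It therefore takes values of the form $2\pi p/q$ at arbitrarily small $w>0$.

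At such a $w$, the function $G=\Psi_w^q(\vartheta)-\vartheta-2\pi p$ has a zero. We show below that it does not vanish for all $\vartheta$. By monotonicity in $w$, $G$ then takes both signs for all $w$ in an open interval arbitrarily close by. Since $\partial_wG\ne0$, Sard's theorem shows that all zeros in $\vartheta$ are simple for almost every $w$ in this interval. One of them has negative slope and is a periodic point with multiplier in $(0,1)$.

*No iterate of $\Phi$ is the identity of the circle.* We use Ax's theorem [16]. If $n$ analytic functions $Y_1,\dots,Y_n$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then the field generated by the $Y_j$ and $e^{Y_j}$ has transcendence degree at least $n+1$ over $\mathbb C$.

Shift time so that $\varphi=\omega t$, and let $t_j(t)=\Phi^j(\omega t)/\omega$. Suppose that $t_q=t+2\pi p/\omega$ identically, with $a>0$. By Eq. (4),
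$$e^{t_{j+1}-t_j-\tau}=\frac{y_R+a\cos\omega(t_j+\tau)}{y_T+a\cos\omega t_{j+1}} .\tag{D1}$$
Multiplying these relations gives
$$\prod_{j=0}^{q-1}\big[y_R+a\cos\omega(t_j+\tau)\big]=e^{2\pi p/\omega-q\tau}\prod_{j=0}^{q-1}\big[y_T+a\cos\omega t_j\big].\tag{D2}$$

Choose integer combinations $g_1,\dots,g_d$ of the $t_j$ that form a basis, modulo constants, of the additive group generated by the $t_j$. The $g_l$ are real, so the $2d$ functions $g_l$ and $i\omega g_l$ are independent over $\mathbb Q$ modulo constants. Ax's theorem gives transcendence degree at least $2d+1$.

By Eq. (D1), the field in question lies in the one generated by the $2d+1$ functions $g_l$, $e^{i\omega g_l}$ and $e^{t}$. These are therefore algebraically independent. Equation (D2) is a Laurent polynomial relation among the $e^{i\omega g_l}$, so it must hold for arbitrary complex values of the $g_l$.

Let $n_l=\lim_{t\to\infty}g_l(t)/t$, and insert the values $g_l(0)+n_ls$ with $s\in\mathbb C$. Since $t_j(t)/t\to1$, this replaces each $t_j$ by $t_j(0)+s$. The left-hand side of Eq. (D2) then has zeros in $s$, all with $\cosh(\omega\,\mathrm{Im}\,s)=y_R/a$. The zeros of the right-hand side all have $\cosh(\omega\,\mathrm{Im}\,s)=y_T/a$. This contradicts $y_R>y_T$.
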